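# Order-based Structure Learning with a Log-concave Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a Bayesian model for Gaussian directed acyclic graphs (DAGs) whose order-based Markov chain Monte Carlo (MCMC) sampler mixes rapidly on every data set. The prior is a proper mixture of conjugate priors. Each node has its own shape parameter, and the variables are ordered by sorting these parameters. We prove that the posterior density of the shape parameters is log-concave for every data matrix. Hence, from any initial ordering, the mixing time is polynomial in the number of variables $p$, the size of the hyperparameters, and the logarithms of the sample size $n$ and of the scale of the data. The posterior is also consistent. Suppose the data follow a linear structural equation model whose sub-Gaussian errors have bounded variances that do not decrease along edges, and whose covariance eigenvalues are bounded below. With suitable hyperparameters, the posterior probability of the true DAG tends to one when $n/\log n\gg p^5/\beta^4$, where $\beta\le1$ bounds the edge weights from below. Sparsity and faithfulness are not assumed, but this consistency result does not cover $p>n$. Finally, we show that posterior sampling becomes NP-hard if the sorted shape parameters are fixed at equally spaced values.

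## 1 Introduction

This paper concerns the cost of computing a posterior distribution over directed acyclic graph (DAG) models. The main difficulty is the unknown topological ordering, and a standard approach is to run a Metropolis–Hastings algorithm on the $p!$ orderings of the variables (Friedman and Koller, 2003; Agrawal et al., 2018; Kuipers et al., 2022). The evidence that these order MCMC samplers converge quickly is mostly empirical. Worst-case guarantees are not expected for the usual scores, since finding a highest-scoring DAG is NP-hard (Chickering, 1996).

The available theory for Bayesian model selection therefore places conditions on the data. Yang et al. (2016) proved rapid mixing for variable selection. Zhou and Chang (2023) did so for a sampler on sparse Markov equivalence classes, under a condition similar to strong faithfulness. Both proofs show that every wrong model has a much more probable neighbor, which also forces the posterior to concentrate on one model. Such arguments do not apply when the signals are weak or the model is misspecified, although these are the cases in which posterior uncertainty matters most.

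Chang, Cai and Zhou (2024) suggested using the prior on the error variances as a computational tool. They gave up score equivalence, assumed equal error variances (Peters and Bühlmann, 2014), and observed that order MCMC mixed better. They bounded the acceptance probabilities when all edges are weak and left rapid mixing open. They also conjectured that their score identifies the true DAG when the error variances weakly increase along the true ordering, an identifiability condition covered by Park (2020). Chang and Kim (2025) proved this conjecture and, under a further condition, ruled out strict local optima for a hill climbing algorithm. Chang and Taskin (2026) studied related moves for several data sets with a common ordering. These results concern local modes and do not bound a mixing time.

We show that a different way of giving up score equivalence yields rapid mixing with no condition on the data. We start from the Wishart prior, give each node its own shape parameter, and order the nodes by these parameters so that nodes with smaller prior variance come first. The posterior of the shape parameters is then a density on a cube, made of $p!$ pieces, one for each ordering. We prove that the pieces always fit together into one log-concave function (Theorem 1). It follows that order MCMC mixes in polynomial time with each of the three proposals of Chang et al. (2024) (Theorem 3). The bound is deterministic and holds for any sample size.

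The same posterior has strong selection consistency under weakly increasing error variances and some regularity conditions (Theorem 2). To our knowledge, this is the first consistent posterior on orderings for which order MCMC is shown to mix rapidly on all data sets. The price is statistical. Our prior is not a sparsity prior, the DAG is obtained by thresholding the coefficients, and our consistency result needs $n$ to exceed a power of $p$. We make no claim about the mixing time for the equal variance posterior of Chang et al. (2024).

Conjugacy alone does not explain the rapid mixing. If the sorted shape parameters are fixed at equally spaced values, sampling the ordering is NP-hard (Proposition 1). Adding a level to the hierarchy thus turns an intractable posterior into a tractable one.

Several ingredients come from earlier work. Given the shape parameters, our prior is a DAG-Wishart prior of Ben-David et al. (2011). Orderings have been encoded by real node potentials before, for example by Annadani et al. (2023). Theorem 1 rests on the convexity of the Lovász extension of a submodular function (Edmonds, 1970; Lovász, 1983). Mohammadi et al. (2018) used the submodularity of Gaussian entropy to study DAG models. The passage from an isoperimetric inequality to adjacent transpositions follows Karzanov and Khachiyan (1991), who treated the uniform distribution on the linear extensions of a partial order.

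## 2 A hierarchical Bayes model for order-based structure learning

### 2.1 Notation and terminology

Let $p\ge2$ and $[p]=\{1,\dots,p\}$, and let $\mathbb S^p$ be the set of orderings of $[p]$. For $\sigma\in\mathbb S^p$, the node in position $k$ is $\sigma(k)$. We write $S_k^\sigma=\{\sigma(1),\dots,\sigma(k)\}$, with $S_0^\sigma=\emptyset$, and $P_j^\sigma$ for the set of nodes that precede $j$. Two orderings are *adjacent* if they differ by an exchange of two consecutive nodes.

For a positive definite matrix $A$ and disjoint sets $J,S$, let $A_{J|S}=A_{JJ}-A_{JS}A_{SS}^{-1}A_{SJ}$. An empty determinant equals one, and $\preceq$ is the positive semidefinite order. For a set function $F$ and distinct $i,j\notin S$, define
$$I_F(i,j\mid S)=F(S\cup\{i\})+F(S\cup\{j\})-F(S)-F(S\cup\{i,j\}).$$
The function $F$ is *submodular* if all these numbers are nonnegative.

### 2.2 Model specification

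Let $X$ be an $n\times p$ data matrix with columns $X_1,\dots,X_p$. Given an ordering $\sigma$, we model its rows as independent copies of a vector $\mathsf X$ satisfying
$$\mathsf X_j=\sum_{i\in P_j^\sigma}B_{ij}\mathsf X_i+\mathsf e_j,\qquad \mathsf e_j\overset{\rm ind}{\sim}N(0,\omega_j),\qquad j\in[p]. \tag{1}$$
The other entries of $B$ are zero, and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)$.

The hyperparameters are $\gamma>0$, $\theta\in\mathbb R$ and $2\le m<M$. Put $D=M-m$. We introduce shape parameters $a=(a_1,\dots,a_p)$ in the cube $Q=[m,M]^p$ and use the prior
$$\pi_0(a)\propto\exp\Big\{\theta\sum_j a_j-\frac1m\sum_{i<j}|a_i-a_j|\Big\},\qquad a\in Q, \tag{2}$$
$$\sigma=\text{the ordering with } a_{\sigma(1)}>\dots>a_{\sigma(p)}, \tag{3}$$
$$\omega_j\mid a\overset{\rm ind}{\sim}\mathrm{IG}\Big(\frac{a_j+|P_j^\sigma|}{2},\frac\gamma2\Big),\qquad B_{ij}\mid a,\Omega\overset{\rm ind}{\sim}N\Big(0,\frac{\omega_j}{\gamma}\Big)\ \text{ for } i\in P_j^\sigma. \tag{4}$$
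Here IG is the inverse-gamma distribution. This prior is proper and does not depend on $X$. By symmetry, it makes $\sigma$ uniform on $\mathbb S^p$.

Let $\pi_n$ denote the posterior distribution. Define $\Psi=\gamma I+X^{\rm T}X$ and
$$F(S)=\tfrac12\log\det(\Psi_{SS}/\gamma),\qquad x_k^\sigma=F(S_k^\sigma)-F(S_{k-1}^\sigma),\qquad g(s)=\log\frac{\Gamma\{(n+s)/2\}}{\Gamma(s/2)}.$$
Thus $x_k^\sigma=\frac12\log(\Psi_{\sigma(k)|S_{k-1}^\sigma}/\gamma)\ge0$ measures the residual variation of the $k$-th node given its predecessors. For every $\sigma\in\mathbb S^p$ and every $a\in Q$, sorted by $\sigma$ or not, let
$$\ell_\sigma(a)=\sum_{k=1}^p h_k^\sigma(a_{\sigma(k)}),\qquad h_k^\sigma(u)=g(u+k-1)+\Big(\theta-x_k^\sigma-\frac{p+1-2k}{m}\Big)u. \tag{5}$$
The cube is the union of the *chambers* $C_\sigma=\{a\in Q: a_{\sigma(1)}\ge\dots\ge a_{\sigma(p)}\}$. We show in Section B.1 of the supplementary material that the posterior density $\rho$ of $a$ satisfies
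$$\rho(a)\propto e^{\ell(a)},\qquad \ell=\ell_\sigma\ \text{ on } C_\sigma,\qquad \pi_n(\sigma)=\int_{C_\sigma}\rho(a)\,da. \tag{6}$$
Given $a$, the parameters of different nodes are independent under $\pi_n$. With $P=P_j^\sigma$,
$$\omega_j\sim \mathrm{IG}\Big(\frac{n+a_j+|P|}{2},\frac{\Psi_{j|P}}{2}\Big),\qquad B_{P,j}\mid\omega_j\sim N\big(\Psi_{PP}^{-1}\Psi_{Pj},\ \omega_j\Psi_{PP}^{-1}\big). \tag{7}$$
We associate with $B$ the DAG $G(B)$ that contains $i\to j$ if and only if $|B_{ij}|>M^{-1/4}$.

*Remark 1.* If all $a_j$ are equal, (4) is the Wishart prior on the precision matrix that underlies the score equivalent model of Geiger and Heckerman (2002). All orderings then have the same marginal likelihood. The gaps between the shape parameters break this tie. Hold the sorted values $u_1>\dots>u_p$ fixed, and let $S$ be the set of the first $k-1$ nodes. The Bayes factor for continuing with $(i,j)$ rather than $(j,i)$ is $(\Psi_{j|S}/\Psi_{i|S})^{(u_k-u_{k+1})/2}$. The node with the smaller residual variance is therefore preferred, as in the top-down algorithm of Chen et al. (2019).

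### 2.3 Log-concavity of the posterior

The data enter (5) through $\sum_k a_{\sigma(k)}x_k^\sigma$. When $\sigma$ sorts $a$, this sum is the Lovász extension of the submodular function $F$, which is convex in $a$. The terms involving $g$ create small kinks of the wrong sign where chambers meet, and the pairwise penalty in (2) is chosen to outweigh them.

**Theorem 1** (Log-concavity). *For every $n\ge1$, every $X\in\mathbb R^{n\times p}$ and all hyperparameters $\gamma>0$, $\theta\in\mathbb R$, $2\le m<M$, each $\ell_\sigma$ is concave on $Q$ and*
$$\ell(a)=\min_{\sigma\in\mathbb S^p}\ell_\sigma(a),\qquad a\in Q.$$
*In particular, the posterior density $\rho$ is continuous and log-concave on $Q$.*

*Proof.* See Section B.2 in the supplementary material. ∎

### 2.4 Strong model selection consistency

In this subsection only, we assume that the rows of $X$ are independent copies of a vector satisfying
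$$\mathsf X_j=\sum_i B^*_{ij}\mathsf X_i+\mathsf e_j,\qquad j\in[p].$$
The errors are independent with mean zero and variances $\omega_j^*>0$, and the nonzero entries of $B^*$ are the edges of a DAG $G^*$. Let $\Sigma^*$ be the covariance matrix of $\mathsf X$, and let $[\sigma^*]$ be the set of topological orderings of $G^*$.

**Assumption A** (Weakly increasing error variances). If $i\to j$ is an edge of $G^*$, then $\omega_i^*\le\omega_j^*$.

**Assumption B** (Regularity). For some $\nu\ge2$ and all $j$, we have $\lambda_{\min}(\Sigma^*)\ge1/\nu$, $\omega_j^*\le\nu$ and $\mathbb E\exp\{\mathsf e_j^2/(\nu^2\omega_j^*)\}\le2$.

**Assumption C** ($\beta$-min condition). For some $\beta\in(0,1]$, every nonzero entry of $B^*$ has absolute value at least $\beta$.

Assumption A includes equal variances. The moment condition in Assumption B holds for Gaussian errors.

**Theorem 2** (Strong selection consistency). *There are constants $c\in(0,1]$ and $C$, depending only on $\nu$, with the following property. Suppose Assumptions A, B and C hold, and that*
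$$4\nu^2\le M\le \frac{cn}{p},\qquad m=\frac{M}{2\nu^2},\qquad 0<\gamma\le\frac{n}{\nu\sqrt M},\qquad \theta=\frac12\log\frac{M}{2\nu\gamma}. \tag{8}$$
*Then, with probability at least $1-2e^{-cn/M}$,*
$$\pi_n\big(\sigma\in[\sigma^*]\ \text{and}\ G(B)=G^*\big)\ \ge\ 1-\frac{Cp^2}{\beta^2\sqrt M}.$$

*Proof.* See Sections B.4 and B.5 in the supplementary material. ∎

**Corollary 1.** *Suppose Assumptions A, B and C hold with $\nu$ fixed, while $p$ and $\beta$ may depend on $n$. Choose $m$ and $\theta$ as in (8). The posterior probability in Theorem 2 tends to one in probability in each of the following cases.*

1. *$M=n^{2/3}$, $\gamma=M/(2\nu)$, and $n\beta^6/p^6\to\infty$. Here $\theta=0$.*
2. *$M=n/(p\log n)$, $\gamma=1$, and $n\beta^4/(p^5\log n)\to\infty$.*

*Proof.* In both cases (8) holds for large $n$, $n/M\to\infty$, and $p^2/(\beta^2\sqrt M)\to0$. ∎

*Remark 2.* Theorem 2 needs no faithfulness, no degree bound and no upper bound on the eigenvalues of $\Sigma^*$. It also avoids the assumption of Chang et al. (2024) that every wrong ordering inflates the total error variance by a fixed factor. The power $\beta^{-4}$ in the second case of Corollary 1 agrees with the lower bound of Daskalakis et al. (2025) for equal variances. The power of $p$ is large: for sparse, well-conditioned DAGs with equal variances, point estimation needs only a number of samples logarithmic in $p$ (Gao et al., 2022).

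## 3 Posterior sampling via order MCMC

### 3.1 Rapid mixing on the order space

Let $\mathbf K$ be a symmetric proposal matrix on $\mathbb S^p$. We consider the lazy Metropolis–Hastings chain
$$\mathbf P(\sigma,\tau)=\tfrac12\mathbf K(\sigma,\tau)\min\{1,\pi_n(\tau)/\pi_n(\sigma)\},\qquad\tau\ne\sigma. \tag{9}$$
Assume that $\mathbf K(\sigma,\tau)\ge\xi>0$ for all adjacent $\sigma,\tau$. We may take $\xi=1/(p-1)$ for adjacent transpositions, and $\xi=p^{-2}$ for random transpositions and random-to-random shuffles. Define
$$L=\frac p2\log\Big(1+\frac nm\Big)+\frac12\log\det\Big(I+\frac{X^{\rm T}X}{\gamma}\Big)+p|\theta|+\frac{p^2}{m},\qquad H=p+DL. \tag{10}$$
By Hadamard's inequality, the second term of $L$ is at most $\frac p2\log(1+\max_j\|X_j\|_2^2/\gamma)$. The following theorem is our main result.

**Theorem 3** (Rapid mixing on every data set). *Let $X\in\mathbb R^{n\times p}$ be arbitrary, and let $\gamma>0$, $\theta\in\mathbb R$ and $2\le m<M$. For every initial ordering $\sigma$ and every $\varepsilon\in(0,1)$, we have $\|\mathbf P^t(\sigma,\cdot)-\pi_n\|_{\rm TV}\le\varepsilon$ whenever*
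$$t\ \ge\ \frac{8H^2}{\xi^2}\Big(p\log p+DL+\log\frac1\varepsilon\Big).$$

*Proof.* See Section B.6 in the supplementary material. ∎

For either choice of hyperparameters in Corollary 1 we have $M\le n$. The bound is then polynomial in $n$, $p$ and $\log(2+\max_{i,j}|X_{ij}|)$, whether or not Assumptions A–C are true. We have not tried to optimize its degree.

*Remark 3.* The proofs of Theorems 1 and 3 cover two extensions without change.

- The prior may be restricted to the orderings that respect any given partial order, for example known temporal tiers. This replaces $Q$ by a convex union of chambers.
- Several data sets may share $a$, and hence $\sigma$, while having their own $(B,\Omega)$, as in a case–control study. With $r$ data sets, raise the density (2) to the power $r$. The log posterior is then a sum of $r$ functions of the form (6), and $L$ is replaced by the sum of the $r$ constants.

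A simpler way to obtain random orderings is to apply a search algorithm to covariance matrices drawn from an inverse-Wishart posterior. That construction gives no explicit order score. Also, conditioning it on a partial order, or on agreement between data sets, can be a rare-event problem.

### 3.2 Total cost of posterior sampling

Although $\pi_n(\sigma)$ is a $p$-dimensional integral, its integrand factorizes along the ordering. It can therefore be evaluated, up to the normalizing constant, by a one-dimensional recursion, which we give in Section A of the supplementary material. In the next result, we count as one operation each arithmetic step, each evaluation of $\exp$, $\log$ or $\Gamma$, and each uniform, normal or gamma draw.

**Corollary 2.** *For every $X$, all hyperparameters and every $\varepsilon\in(0,1)$, Algorithm 1 in Section A returns $(\sigma,a,B,\Omega)$ with a law within total variation distance $\varepsilon$ of $\pi_n$. Its number of operations is polynomial in $n$, $p$, $M$, $L$ and $1/\varepsilon$.*

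*Proof.* See Section B.7 in the supplementary material. ∎

Independent runs thus estimate the posterior probability of an edge or of a precedence relation, to any additive accuracy, in polynomial time.

### 3.3 Hardness with fixed shape parameters

Suppose we keep (1), (3) and (4) and let $\sigma$ be uniform, but fix the sorted shape parameters at $a_{\sigma(k)}=M-(k-1)D/(p-1)$. By the calculation in Section B.1 and summation by parts, the posterior becomes
$$\pi_n^{\rm fix}(\sigma)\propto\exp\Big\{-\frac{D}{p-1}\sum_{k=1}^{p-1}F(S_k^\sigma)\Big\}. \tag{11}$$

**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm samples from (11) within total variation distance $1/4$, for every binary data matrix, in time polynomial in $n$, $p$ and $M$. This holds even for $m=M/8$ and $\gamma=M/4$, the values given by (8) when $\nu=2$ and $\theta=0$.*

*Proof.* See Section B.8 in the supplementary material. ∎

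With random shape parameters, the gap at an unfavorable set $S_k^\sigma$ can shrink, which reduces the penalty for passing through that set. With fixed gaps the penalty in (11) is exponential in $F(S_k^\sigma)$.

# Supplementary material

## A Algorithms

Divide $[m,M]$ into $N$ cells of equal length, numbered from the top, with left endpoints $c_1>\dots>c_N$. Let $\lfloor a\rfloor$ be obtained by rounding each coordinate of $a$ to the left endpoint of its cell. Set $Z_\sigma(0,0)=1$ and $Z_\sigma(0,k)=0$ for $k\ge1$, and define
$$Z_\sigma(r,k)=\sum_{l=0}^kZ_\sigma(r-1,l)\,\frac{(D/N)^{k-l}}{(k-l)!}\exp\Big\{\sum_{i=l+1}^kh_i^\sigma(c_r)\Big\}. \tag{12}$$
In the $l$-th term, the first $l$ positions lie in the first $r-1$ cells, and positions $l+1,\dots,k$ lie in cell $r$ in decreasing order. Hence $Z_\sigma(N,p)=\int_{C_\sigma}e^{\ell_\sigma(\lfloor a\rfloor)}da$. Computing it takes one Cholesky factorization of $\Psi$ and $O(Np^2)$ further operations.

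**Algorithm 1** (Posterior sampling with accuracy $\varepsilon$).

1. Set $N=\lceil4DL/\varepsilon\rceil$ and $T=\lceil32p^2H^2\{p\log p+DL+1+\log(2/\varepsilon)\}\rceil$.
2. From any ordering, run $T$ steps of (9) with adjacent transpositions, using $Z_\sigma(N,p)$ in place of $\pi_n(\sigma)$. Let $\sigma$ be the final state.
3. Start at $(r,k)=(N,p)$. Choose $l$ with probability proportional to the $l$-th term of (12), and give positions $l+1,\dots,k$ sorted uniform draws from cell $r$. Move to $(r-1,l)$ and repeat until $r=0$. This determines $a$.
4. Draw $(B,\Omega)$ from (7).

## B Proofs

### B.1 Derivation of the posterior distribution

Fix $a$ in the interior of $C_\sigma$. Let $j=\sigma(k)$, $P=S_{k-1}^\sigma$ and $s=a_j+k-1$, and let $X_P$ contain the columns of $X$ indexed by $P$. After integrating out $B_{P,j}$, the vector $X_j$ given $X_P$ and $\omega_j$ is $N(0,\omega_jV)$ with $V=I+X_PX_P^{\rm T}/\gamma$. We have $\det V=e^{2F(P)}$ and $X_j^{\rm T}V^{-1}X_j=\Psi_{j|P}-\gamma$. Integrating out $\omega_j$ gives the marginal likelihood
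$$(\pi\gamma)^{-n/2}\exp\{g(s)-F(S_{k-1}^\sigma)-(n+s)x_k^\sigma\}.$$
The same calculation gives (7). Since $\sum_kF(S_{k-1}^\sigma)=\sum_k(p-k)x_k^\sigma$ and $\sum_kx_k^\sigma=F([p])$, the product over all nodes is
$$(\pi\gamma)^{-np/2}e^{-(n+p-1)F([p])}\exp\Big[\sum_k\{g(a_{\sigma(k)}+k-1)-a_{\sigma(k)}x_k^\sigma\}\Big].$$
The first two factors depend on neither $a$ nor $\sigma$. On $C_\sigma$ we have $\sum_{i<j}|a_i-a_j|=\sum_k(p+1-2k)a_{\sigma(k)}$. Multiplying by (2) proves (6).

### B.2 Proof of Theorem 1

The digamma function $\psi$ satisfies $\log x-1/x\le\psi(x)\le\log x$. Its derivative is positive, decreasing and at most $1/x+1/x^2$. Hence, for $s\ge m\ge2$,
$$g'(s)\ge0,\qquad\Big|g'(s)-\frac12\log\Big(1+\frac ns\Big)\Big|\le\frac1m,\qquad-\frac1m\le g''(s)\le0. \tag{13}$$
Because $x_k^\sigma\ge0$, $\sum_kx_k^\sigma=F([p])$ and $\sum_k|p+1-2k|\le p^2/2$, it follows that
$$\|\nabla\ell_\sigma(a)\|_1\le L\qquad\text{for all }\sigma\in\mathbb S^p,\ a\in Q. \tag{14}$$
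We prove slightly more than Theorem 1, since the slack is needed for Theorem 2.

**Lemma 1.** *Let $\tilde F$ be a set function with $I_{\tilde F}\ge-1/m$. Define $\tilde\ell_\sigma$ by (5) with $\tilde F$ in place of $F$. Then each $\tilde\ell_\sigma$ is concave on $Q$, and $\tilde\ell_\sigma(a)=\min_\tau\tilde\ell_\tau(a)$ whenever $a\in C_\sigma$.*

*Proof.* Concavity follows from $g''\le0$. Let $\tau$ have nodes $i,j$ in positions $k,k+1$, and let $\tau'$ be obtained by exchanging them. Put $S=S_{k-1}^\tau$ and $b(u)=g(u+k-1)-g(u+k)$. Only two terms of (5) change, and
$$\tilde\ell_\tau(a)-\tilde\ell_{\tau'}(a)=b(a_i)-b(a_j)-(a_i-a_j)\Big\{I_{\tilde F}(i,j\mid S)+\frac2m\Big\}.$$
By (13), $b'\le1/m$. So the right side is nonpositive if $a_i\ge a_j$.

Now let $a\in C_\sigma$. Any ordering can be turned into $\sigma$ by adjacent exchanges, each of which puts one pair in the order it has under $\sigma$. None of these exchanges increases the value at $a$. ∎

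Let $r$ be the correlation coefficient of the $2\times2$ matrix $\Psi_{\{i,j\}|S}$. The determinant formula for Schur complements gives
$$I_F(i,j\mid S)=-\tfrac12\log(1-r^2)\ge0. \tag{15}$$
Lemma 1 therefore applies to $F$. A minimum of finitely many smooth concave functions is continuous and concave, which proves Theorem 1. ∎

### B.3 Walls between chambers

For $a\in C_\sigma$ and $k\in[p-1]$, call $a_{\sigma(k)}-a_{\sigma(k+1)}$ the $k$-th *gap* of $a$. The $k$-th *wall* of $C_\sigma$ is the facet where this gap vanishes. Let $w_k(\sigma)$ be the integral of $\rho$ over the wall, with respect to Lebesgue measure on the coordinates other than $a_{\sigma(k)}$. We use three elementary facts.

- **(W1)** If $\tau$ is obtained from $\sigma$ by exchanging positions $k$ and $k+1$, the two chambers share their $k$-th wall, and $w_k(\sigma)=w_k(\tau)$.
- **(W2)** The integral of a continuous function over the part of $C_\sigma$ where the $k$-th gap is at most $s$ equals $s$ times its integral over the wall, plus $o(s)$ as $s\downarrow0$.
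- **(W3)** The points of $Q$ with two or more gaps at most $s$ have volume $O(s^2)$.

**Lemma 2.** *(i) For every $\sigma$ and $k$,*
$$w_k(\sigma)\le\int_{C_\sigma}\Big(\frac pD+\|\nabla\ell\|_1\Big)\rho\ \le\ \frac HD\,\pi_n(\sigma).$$
*(ii) If $K\subseteq Q$ is a convex polytope and $v\in K$, then $\int_K\langle-\nabla\ell(a),a-v\rangle\rho(a)\,da\le p\int_K\rho$.*

*Proof.* For $t\in(0,1)$, the set $K_t=v+t(K-v)$ lies in $K$ and has mass $t^p\int_K\rho\{v+t(a-v)\}\,da$. The density $\rho$ is Lipschitz and is smooth off the walls. By dominated convergence,
$$\lim_{t\uparrow1}\frac{1}{1-t}\int_{K\setminus K_t}\rho=\int_K\{p+\langle\nabla\ell(a),a-v\rangle\}\rho(a)\,da. \tag{16}$$
The left side is nonnegative, which proves (ii).

For (i), note that $C_\sigma$ is a simplex. Its barycentric coordinates are the $p-1$ gaps together with $M-a_{\sigma(1)}$ and $a_{\sigma(p)}-m$, all divided by $D$. Take $K=C_\sigma$, and let $v$ be the vertex that equals $M$ on $S_k^\sigma$ and $m$ elsewhere. Then $K\setminus K_t$ is the part of $C_\sigma$ where the $k$-th gap is less than $(1-t)D$. By (W2), the left side of (16) is $Dw_k(\sigma)$. Now use $\|a-v\|_\infty\le D$ and (14). ∎

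### B.4 A high-probability event

In this section and the next, we work under the conditions of Theorem 2 and write $\delta=M^{-1/2}\le1/4$. Constants $C_1,C_2,\dots$ depend only on $\nu$. We may assume
$$\beta^2\ge4p^2\delta, \tag{17}$$
since otherwise Theorem 2 is trivial for $C\ge4$.

Write $X=Z(\Omega^*)^{1/2}(I-B^*)^{-1}$, where $Z$ contains the standardized errors. The rows of $Z$ are independent and isotropic, with sub-Gaussian norm bounded in terms of $\nu$. By Theorem 4.6.1 of Vershynin (2018), with probability at least $1-2e^{-t^2}$,
$$\|n^{-1}Z^{\rm T}Z-I\|_{\rm op}\le C_1\max(y,y^2),\qquad y=(\sqrt p+t)/\sqrt n.$$
Take $t^2=cn/M$, which is at least $p$ by (8). If $c$ is small enough, the right side is at most $\delta$. Also, $(\gamma/n)I\preceq\delta\Sigma^*$ by (8) and Assumption B. Therefore the event
$$\mathcal A=\{(1-\delta)\Sigma^*\preceq\Psi/n\preceq(1+2\delta)\Sigma^*\}$$
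has probability at least $1-2e^{-cn/M}$. Schur complements preserve $\preceq$. So on $\mathcal A$, for all disjoint $J$ and $S$,
$$(1-\delta)\Sigma^*_{J|S}\preceq\Psi_{J|S}/n\preceq(1+2\delta)\Sigma^*_{J|S}. \tag{18}$$

### B.5 Proof of Theorem 2

The true orderings correspond to the convex polytope
$$K^*=\{a\in Q:a_i\ge a_j\text{ for every edge }i\to j\text{ of }G^*\}=\bigcup_{\sigma\in[\sigma^*]}C_\sigma.$$
We show that $\rho$ falls steeply outside $K^*$ and that the walls of $K^*$ carry little mass. Log-concavity then turns these two facts into a bound on the total mass outside $K^*$.

Call $S$ *ancestral* if it contains all parents in $G^*$ of its members. Define
$$F^*(S)=\frac12\log\frac{\det\Sigma^*_{SS}}{\prod_{j\in S}\omega_j^*},\qquad\Delta=\frac12\log\Big(1+\frac{\beta^2}{\nu^2}\Big)\ge\frac{\beta^2}{4\nu^2}.$$
Note that $\omega_j^*\ge\lambda_{\min}(\Sigma^*)\ge1/\nu$ for all $j$.

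**Lemma 3.** *If $S$ is ancestral, then $F^*(S)=0$. Otherwise $F^*(S)\ge\Delta$.*

*Proof.* Let $T=[p]\setminus S$ and $A=(I-B^*)(\Omega^*)^{-1/2}$, so that $(\Sigma^*)^{-1}=AA^{\rm T}$. Jacobi's identity gives $\det\Sigma^*_{SS}=\det\Sigma^*\cdot\det(AA^{\rm T})_{TT}$. By acyclicity, $\det\Sigma^*=\prod_j\omega_j^*$ and $(\det A_{TT})^{-2}=\prod_{j\in T}\omega_j^*$. Hence
$$e^{2F^*(S)}=\det(I+YY^{\rm T}),\qquad Y=A_{TT}^{-1}A_{TS}=-(\Omega^*_{TT})^{1/2}(I-B^*_{TT})^{-1}B^*_{TS}(\Omega^*_{SS})^{-1/2}.$$
If $S$ is ancestral, then $B^*_{TS}=0$ and $Y=0$.

Otherwise, take $j\in S$ with a parent in $T$, and let $i$ be the last such parent in some true ordering. Row $i$ of $(I-B^*_{TT})^{-1}$ has a one in column $i$. Its other nonzero entries are at descendants of $i$ in $T$, and these are not parents of $j$. Thus $Y_{ij}^2=(B^*_{ij})^2\omega_i^*/\omega_j^*\ge\beta^2/\nu^2$, and $\det(I+YY^{\rm T})\ge1+Y_{ij}^2$. ∎

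**Lemma 4.** *On $\mathcal A$, the function $\tilde F=F-F^*/2$ satisfies $I_{\tilde F}\ge-1/m$.*

*Proof.* Fix $i,j,S$. Let $r$ and $r^*$ be the absolute correlations of $\Psi_{\{i,j\}|S}$ and $\Sigma^*_{\{i,j\}|S}$. A positive definite $2\times2$ matrix with absolute correlation $r$ satisfies $\operatorname{tr}^2/\det\ge4/(1-r^2)$. Its condition number is therefore at least $(1+r)/(1-r)$, with equality if its diagonal entries agree. Rescale the two coordinates in (18) so that the diagonal entries of $\Psi_{\{i,j\}|S}$ agree, and compare condition numbers. This gives
$$\frac{1+r^*}{1-r^*}\le\frac{1+2\delta}{1-\delta}\cdot\frac{1+r}{1-r}.$$
So $u=\tanh^{-1}r$ and $u^*=\tanh^{-1}r^*$ satisfy $u^*\le u+2\delta$.

As in (15), $I_F(i,j\mid S)=\log\cosh u$ and $I_{F^*}(i,j\mid S)=\log\cosh u^*$. The second derivative of $\log\cosh$ is at most one, and $r^2/2\le-\frac12\log(1-r^2)=I_F$. Hence
$$I_{F^*}\le I_F+2\delta r+2\delta^2\le I_F+r^2/2+4\delta^2\le2I_F+4\delta^2.$$
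It follows that $I_{\tilde F}\ge-2/M\ge-1/m$. ∎

**Lemma 5.** *On $\mathcal A$, the ratio*
$$q=\frac{1}{\pi_n([\sigma^*])}\sum_{\sigma\in[\sigma^*]}\sum_{k=1}^{p-1}w_k(\sigma)$$
*is at most $C_2p^2\delta$.*

*Proof.* Let $\sigma\in[\sigma^*]$ and $j=\sigma(k)$. Then $\Sigma^*_{j|S_{k-1}^\sigma}=\omega_j^*$, so (18) gives $|x_k^\sigma-\frac12\log(n\omega_j^*/\gamma)|\le\delta$. Define
$$U_j(u)=\frac12\log\frac{2\nu\omega_j^*}{M}-\frac12\log\Big(\frac1n+\frac1u\Big).$$
Differentiate (5), and use (13) and the value of $\theta$ in (8). Almost everywhere on $K^*$,
$$|\partial_j\ell(a)+U_j(a_j)|\le\delta+3p/m\le7\nu^2\delta. \tag{19}$$
The last step uses $p\delta\le1$, which follows from (17).

Since $M\le n$, the derivative $U_j'(u)=n/\{2u(n+u)\}$ lies in $[1/(4M),1/(2m)]$ for $u\in[m,M]$. The zero of $U_j$ is
$$a_j^*=(2\nu\omega_j^*/M-1/n)^{-1},$$
and it lies in $[m,M]$ because $1/\nu\le\omega_j^*\le\nu$. It decreases with $\omega_j^*$, so Assumption A gives $a^*\in K^*$.

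Let $\mathbb E_*$ denote posterior expectation conditional on $a\in K^*$, and let $R^2=\mathbb E_*\|a-a^*\|_2^2$. Lemma 2(ii) with $v=a^*$, together with (19), yields
$$\frac{R^2}{4M}\le\mathbb E_*\sum_j(a_j-a_j^*)U_j(a_j)\le p+7\nu^2\delta\sqrt p\,R.$$
Hence $R\le C_3\sqrt{pM}$. Using (19) again,
$$\mathbb E_*\|\nabla\ell\|_1\le\frac{\sqrt p\,R}{2m}+7\nu^2p\delta\le C_4p\delta.$$
Summing the first inequality of Lemma 2(i) gives $q\le p(p/D+C_4p\delta)$. The claim follows because $D\ge M/2$. ∎

*Proof of Theorem 2.* We work on $\mathcal A$.

*The ordering.* For $a\in C_\sigma$, define
$$f^*(a)=\sum_{k=1}^pa_{\sigma(k)}\{F^*(S_k^\sigma)-F^*(S_{k-1}^\sigma)\}=\sum_{k=1}^{p-1}(a_{\sigma(k)}-a_{\sigma(k+1)})F^*(S_k^\sigma).$$
The two sums agree because $F^*(\emptyset)=F^*([p])=0$. Let $d(a)$ be the largest of $0$ and the differences $a_j-a_i$ over edges $i\to j$ of $G^*$. Then $d$ is convex and $K^*=\{d=0\}$.

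By Lemma 3, $f^*$ is nonnegative and vanishes on $K^*$. Suppose $a_j>a_i$ for an edge $i\to j$. Every $S_k^\sigma$ that contains $j$ but not $i$ is non-ancestral, and the corresponding gaps add up to $a_j-a_i$. Therefore
$$f^*(a)\ge\Delta\,d(a),\qquad a\in Q. \tag{20}$$

Put $\mu=\rho\,e^{f^*/2}$. Up to a constant, $\log\mu$ is obtained from $\ell$ by replacing $F$ with $F-F^*/2$. By Lemmas 1 and 4, $\mu$ is continuous and log-concave. It equals $\rho$ on $K^*$. Define
$$W(s)=\int_{\{a\in Q:\,d(a)\le s\}}\mu(a)\,da,\qquad s\ge0.$$
The set $\{(a,s):d(a)\le s\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $W$ is log-concave, with $W(0)=\pi_n([\sigma^*])>0$.

Suppose that $0<d(a)\le s$ and that only one gap of $a$ is at most $s$. Then exactly one edge is violated, and its endpoints are the two nodes at that gap. Exchanging them gives an ordering in $[\sigma^*]$. The corresponding wall lies in $K^*$, where $\mu=\rho$. By (W1)–(W3),
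$$W(s)-W(0)\le s\,q\,W(0)+o(s)\qquad\text{as }s\downarrow0.$$
Since $\log W$ is concave, this implies $W(s)\le W(0)e^{qs}$ for all $s\ge0$. If $q<\Delta/2$, then (20) and Fubini's theorem give
$$1=\int_Q\rho\le\int_Q\mu\,e^{-\Delta d/2}=\int_0^\infty\frac\Delta2e^{-\Delta s/2}W(s)\,ds\le\frac{W(0)}{1-2q/\Delta}.$$
So $W(0)\ge1-2q/\Delta$, and this is trivially true if $q\ge\Delta/2$. By Lemma 5,
$$\pi_n([\sigma^*])\ge1-8\nu^2C_2\,p^2\delta/\beta^2. \tag{21}$$

*The edges.* Condition on $a$ with $\sigma\in[\sigma^*]$, and fix $j$. Let $z\in\mathbb R^p$ be the posterior mean of the $j$-th column of $B-B^*$. It is supported on $P_j^\sigma$. Let $v$ be the $j$-th column of $I-B^*$. Then $v^{\rm T}\Sigma^*v=\omega_j^*$ and $z^{\rm T}\Sigma^*v=0$, while (7) gives $z^{\rm T}\Psi(v-z)=0$. On $\mathcal A$,
$$(1-\delta)z^{\rm T}\Sigma^*z\le z^{\rm T}(\Psi/n)z=z^{\rm T}(\Psi/n-\Sigma^*)v\le2\delta\,(z^{\rm T}\Sigma^*z)^{1/2}(\omega_j^*)^{1/2}.$$
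Thus $\|z\|_2\le3\nu\delta$.

By (7) and (18), the conditional mean of $\omega_j$ is at most $2\nu$, and each $B_{ij}$ has conditional variance at most $4\nu^2/n$. Since $p/n\le\delta^2$, the conditional mean of $\|B-B^*\|_{\rm F}^2$ is at most $9\nu^2p\delta^2+2\nu^2p^2/n\le11\nu^2p\delta^2$. By Markov's inequality, $\|B-B^*\|_{\rm F}<\sqrt\delta$ with conditional probability at least $1-11\nu^2p\delta$. In that case $G(B)=G^*$, because the threshold is $\sqrt\delta$ and $\beta\ge2\sqrt\delta$ by (17). Combining this with (21) completes the proof. ∎

### B.6 Proof of Theorem 3

We use two published results.

- **Isoperimetry** (Dyer and Frieze, 1991; Lovász and Simonovits, 1993). Let $\rho$ be a log-concave density on a convex body of diameter at most $D$ in some norm. Let $K_1,K_2,K_3$ be a measurable partition of the body, with $K_1$ and $K_2$ at distance at least $s$ in that norm. Then $\int_{K_3}\rho\ge(2s/D)\min(\int_{K_1}\rho,\int_{K_2}\rho)$.
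- **Conductance** (Sinclair and Jerrum, 1989). Let $\mathbf P$ be lazy and reversible with respect to $\pi$. Suppose $\sum_{\sigma\in A,\tau\notin A}\pi(\sigma)\mathbf P(\sigma,\tau)\ge\Phi\,\pi(A)$ whenever $\pi(A)\le1/2$. Then $\|\mathbf P^t(\sigma,\cdot)-\pi\|_{\rm TV}\le e^{-t\Phi^2/2}/\min_\tau\pi(\tau)$.

Let $A$ be a nonempty proper subset of $\mathbb S^p$. Let $\partial A$ be the set of adjacent pairs $(\sigma,\tau)$ with $\sigma\in A$ and $\tau\notin A$, and write $w(\sigma,\tau)$ for the mass of their common wall. Put $K_1=\bigcup_{\sigma\in A}C_\sigma$. Let $K_2$ consist of the points of $Q$ whose distance from $K_1$ in the norm $\|\cdot\|_\infty$ is at least $s$, and let $K_3$ be the rest of $Q$. As $s\downarrow0$, the mass of $K_2$ tends to $\pi_n(A^{\rm c})$.

Consider $a\in K_3$ with distinct coordinates, and let $\tau\notin A$ be its ordering. There are $\sigma\in A$ and $a'\in C_\sigma$ with $\|a-a'\|_\infty<s$. Any two nodes $i,j$ that $\sigma$ and $\tau$ order differently satisfy $|a_i-a_j|<2s$. So some gap of $a$ is below $2s$. If only one gap is below $2s$, then $\sigma$ and $\tau$ differ exactly by the exchange at that gap. By (W1)–(W3),
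$$\int_{K_3}\rho\le2s\sum_{(\sigma,\tau)\in\partial A}w(\sigma,\tau)+o(s).$$
Theorem 1 allows us to apply the isoperimetric inequality. Letting $s\downarrow0$, we get
$$\sum_{(\sigma,\tau)\in\partial A}w(\sigma,\tau)\ge\frac1D\min\{\pi_n(A),\pi_n(A^{\rm c})\}.$$
Lemma 2(i), applied on both sides of a wall, gives $w(\sigma,\tau)\le(H/D)\min\{\pi_n(\sigma),\pi_n(\tau)\}$. Therefore
$$\sum_{(\sigma,\tau)\in\partial A}\min\{\pi_n(\sigma),\pi_n(\tau)\}\ge\frac1H\min\{\pi_n(A),\pi_n(A^{\rm c})\}. \tag{22}$$

By (9), the conductance condition holds with $\Phi=\xi/(2H)$. By (14) and Theorem 1, $\ell$ varies by at most $DL$ over $Q$. All chambers have the same volume, so $\min_\tau\pi_n(\tau)\ge e^{-DL}/p!$. Substituting these two bounds proves the theorem. ∎

### B.7 Proof of Corollary 2

Let $\tilde\rho$ be the probability density proportional to $e^{\ell_\sigma(\lfloor a\rfloor)}$ on each $C_\sigma$, and let $\tilde\pi$ be the law it induces on orderings. By (14), rounding changes $\ell_\sigma$ by at most $DL/N\le\varepsilon/4$. Hence $\tilde\rho\ge e^{-\varepsilon/2}\rho$, and the total variation distance between $\tilde\rho$ and $\rho$ is at most $\varepsilon/2$.

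Inequality (22) is homogeneous in $\pi_n$. So it holds for $\tilde\pi$ with $H$ replaced by $e^{\varepsilon/2}H\le2H$. Also, $\min_\tau\tilde\pi(\tau)\ge e^{-DL-1}/p!$. By the conductance bound, Step 2 returns an ordering whose law is within $\varepsilon/2$ of $\tilde\pi$.

Step 3 samples exactly from $\tilde\rho$ given $\sigma$, and Step 4 samples exactly from $\pi_n$ given $a$. The total error is thus at most $\varepsilon$. The number of operations is $O\{np^2+T(p^3+Np^2)\}$. ∎

### B.8 Proof of Proposition 1

For a simple undirected graph on $[p]$, let $\operatorname{cut}(S)$ be the number of edges with exactly one endpoint in $S$. Define
$$\Lambda(\sigma)=\sum_{k=1}^{p-1}\operatorname{cut}(S_k^\sigma)=\sum_{\text{edges }\{i,j\}}|\sigma^{-1}(i)-\sigma^{-1}(j)|.$$
Deciding whether $\min_\sigma\Lambda(\sigma)$ is at most a given integer is NP-complete (Garey et al., 1976).

Let $A$ be the adjacency matrix of the graph, let $d_j$ be the degree of $j$, and let $V=\operatorname{diag}(d_1,\dots,d_p)$. Set $t=16p^4$, $M=32p^3t^2$, $m=M/8$ and $\gamma=M/4$. We build a binary matrix $X$ from two kinds of rows:

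- for each edge $\{i,j\}$, $2\gamma t$ copies of the indicator vector of $\{i,j\}$;
- for each node $j$, $\gamma(2t^2+d_j-2td_j-1)$ copies of the indicator vector of $\{j\}$.

Both $n$ and $M$ are polynomial in $p$, and
$$\Psi/\gamma=2t^2(I+E),\qquad E=A/t+V/(2t^2).$$

Every entry of $E$ is at most $1/t$, so $\|E\|_{\rm F}\le p/t\le1/2$. Apply the inequality $|\log(1+x)-x+x^2/2|\le|x|^3$, valid for $|x|\le1/2$, to the eigenvalues of $E_{SS}$. If $S$ spans $e(S)$ edges, then
$$\operatorname{tr}E_{SS}=\frac{\sum_{j\in S}d_j}{2t^2},\qquad\operatorname{tr}(E_{SS}^2)=\frac{2e(S)}{t^2}+\frac{\sum_{j\in S}d_j^2}{4t^4}.$$
Since $\operatorname{cut}(S)=\sum_{j\in S}d_j-2e(S)$, we obtain
$$\Big|\log\det(I+E_{SS})-\frac{\operatorname{cut}(S)}{2t^2}\Big|\le\frac{2p^3}{t^3}.$$
Up to a term that does not depend on $\sigma$, it follows that
$$\sum_{k=1}^{p-1}F(S_k^\sigma)=\frac{\Lambda(\sigma)+r_\sigma}{4t^2},\qquad|r_\sigma|\le\frac{4p^4}{t}=\frac14.$$

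The function $\Lambda$ is integer-valued. By (11), the probability of an ordering that does not minimize $\Lambda$ is at most $\exp\{-D/(8pt^2)\}\le e^{-3p^2}$ times that of a minimizer. These orderings have total mass at most $p!\,e^{-3p^2}<1/20$. A sampler with error $1/4$ would therefore return a minimizer with probability at least $7/10$. The value of the returned ordering can be checked in polynomial time, so such a sampler would imply $\mathrm{NP}=\mathrm{RP}$. ∎
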